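# The Sample Complexity of Differentially Private Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of a class of $2^d$ hypotheses on $k$ distributions at once, with on-demand sampling and record-level $(\varepsilon,\delta)$-differential privacy. Without privacy, excess worst-group risk $\alpha$ takes $\tilde\Theta((d+k)/\alpha^2)$ samples, whether the learner competes with the best hypothesis or with the best mixture of hypotheses. We show that privacy breaks this additivity and separates the two benchmarks. Against the best mixture, the sample complexity is
$$\tilde\Theta\Big(\frac{d+k}{\alpha^2}+\frac{k+d\min\{\sqrt k,1/\alpha\}}{\alpha\varepsilon}\Big)$$
for all $d$ and $k$. Against the best hypothesis, it is
$$\tilde\Theta\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+d\min\Big\{\frac{k^{1/5}}{\alpha^{6/5}\varepsilon^{4/5}},\frac1{\alpha^{3/2}\varepsilon}\Big\}\Big)$$
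whenever $d\ge k^{5/2}$.

## 1 Introduction

Multi-distribution learning asks for one randomized predictor that performs well on each of $k$ populations, such as hospitals or demographic groups. It includes collaborative learning [4], agnostic federated learning [21] and group distributionally robust optimization [15].

A central feature of the problem is that adaptive sampling lets the groups share the cost of learning. Sampling all groups equally costs $kd/\alpha^2$ records for a class of size $2^d$. Sampling on demand reduces this to $\tilde O((d+k)/\alpha^2)$ [15, 29].

The records in these applications are often sensitive. For one distribution, differential privacy adds only $O(d/(\alpha\varepsilon))$ records [18]. For $k$ distributions, the exponential mechanism applied to the worst empirical risk uses $\tilde O(kd/\alpha^2+kd/(\alpha\varepsilon))$ records, which gives up all the sharing. The private worst-group algorithms of [30] are designed for Euclidean geometry, and their cost on mixtures is polynomial in $2^d$.

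To our knowledge, it has been open how much sharing survives privacy. The natural guess is $(d+k)(1/\alpha^2+1/(\alpha\varepsilon))$. We show that this guess is false and find the correct rates.

### 1.1 Contributions

**Competing with the best hypothesis.** Privacy costs $d\sqrt B/(\alpha\varepsilon)$ records, where
$$B=\max\big\{1,\ \min\{(k\varepsilon/\alpha)^{2/5},\,1/\alpha\}\big\}.\tag{1}$$
The learner can spend $kd/(B\alpha)^2$ records to discard hypotheses that are $B\alpha$-suboptimal on some group. It must then publish about $B$ hypotheses to average out the remaining errors. We prove that balancing these costs is optimal, up to logarithms and an additive term independent of $d$.

**Competing with the best mixture.** We obtain matching bounds for all $d$ and $k$. The main algorithm is a cutting-plane method that selects only $\tilde O(k)$ hypotheses. It tolerates noise of order $\alpha\sqrt k$ in their group risks, and measures a group more precisely only when that noise starts to matter.

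**Lower bounds.** Both new lower bounds force the output to spread over many hypotheses that were fitted to the same private records. A tracing argument turns this spread into a sample cost.

### 1.2 Outline

Section 2 reviews related work and Section 3 gives the setup. Section 4 describes the algorithms, and Section 5 states their guarantees and the lower bounds. Section 6 discusses the scope of the results. The appendix contains the full proofs.

**Notation.** We write $u_+=\max\{u,0\}$ and $|\cdot|$ for the Euclidean norm. Let $\Lambda=\lceil C_0\ln(dk/(\alpha\varepsilon\delta))\rceil$. The letters $c,C$ denote absolute constants independent of $C_0$, and $C_0$ is chosen large enough at the end. The notation $\tilde O$ hides powers of $\Lambda$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-\Lambda}$ times a fixed polynomial in $dk\Lambda/(\alpha\varepsilon)$. Sample sizes are rounded up.

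## 2 Related Work

Haghtalab, Jordan and Zhao [15] determined the non-private rate for finite classes. Its extension to VC classes was posed in [3] and obtained by Zhang et al. [29] and, up to subpolynomial factors, by Peng [23]. From [29] we take the idea of reusing a weighted sample whose size is governed by the running maxima of the group weights; see also [16]. Filtering hypotheses to reduce the width of multiplicative weights [2] appears in [23].

The closest private work is that of Zhou and Bassily [30]. For convex Lipschitz losses in Euclidean dimension $p$, they obtain excess risk $\tilde O(\sqrt{k/n}+k\sqrt p/(n\varepsilon))$, along with a second bound that is also polynomial in $p$. Private saddle-point problems on simplices are studied in [14] without on-demand sampling. A gradient method for private worst-group training is given in [8].

Our tail loss is the hinge term in the variational formula for the superquantile [26]. Superquantiles across clients, and their smoothed dual weights, are used for federated learning in [24]. Our restricted exponential mechanism is certified by propose-test-release [11], in the manner of [5].

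Our cutting-plane method builds on the center-of-gravity method of Levin and Newman. Soft cuts of a density appear in [22], and cutting planes with isotropic noise in [27]. We derive concentration from the Prékopa–Leindler inequality by Maurey's argument [20]. Adding noise to permit sample reuse goes back to [10].

The lower bounds use fingerprinting [7, 13], which was applied to private selection in [28]. Hiding a good hypothesis in one of many groups follows the lower bound for deterministic learners in [29].

## 3 Problem Setup

### 3.1 Private Multi-Distribution Learning

Let $H$ be a class with $|H|\le2^d$, and let $f(h,z)\in[0,1]$ be a loss. Group $i\in[k]$ has distribution $q_i$ and risk $F_i(h)=\mathbb E_{z\sim q_i}f(h,z)$. For a mixture $\mu\in\Delta(H)$, put $F_i(\mu)=\mathbb E_{h\sim\mu}F_i(h)$. The two benchmarks are
$$\mathrm{OPT}_{\rm det}=\min_{h\in H}\max_iF_i(h),\qquad \mathrm{OPT}_{\rm mix}=\min_{\mu\in\Delta(H)}\max_iF_i(\mu).$$

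Each group supplies a stream of i.i.d. records. The learner reads prefixes of the streams adaptively, at most $n$ records in total on every input. As in [15, 29], it outputs some $\mu\in\Delta(H)$. The output must be $(\varepsilon,\delta)$-differentially private (DP) with respect to replacing one record, for arbitrary streams.

Let $n_{\rm det}$ and $n_{\rm mix}$ be the least $n$ such that every class and loss admit a private learner that, for all distributions, achieves $\max_iF_i(\mu)\le\mathrm{OPT}+\alpha$ with probability $0.99$, for the respective benchmark. Then $n_{\rm det}\le n_{\rm mix}$.

Throughout, $d\ge1$ and $k\ge2$ are integers, $\alpha$ is below an absolute constant, $\varepsilon\le1$, and $0<\delta\le\alpha\varepsilon$.

### 3.2 Reduction to a Known Target

We split each stream into $\tilde O(1)$ interleaved substreams, which multiplies the cost by $\tilde O(1)$. It suffices to build a private *solver* that receives $v\in[0,1]$ and, if $v\ge\mathrm{OPT}$, returns w.h.p. a mixture with all risks at most $v+C\alpha$.

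Indeed, bisect over a grid of spacing at most $\alpha$, with new substreams at each step. Estimate the risks of each returned mixture to within $\alpha$, using Laplace noise and $\tilde O(1/\alpha^2+1/(\alpha\varepsilon))$ fresh records per group. Accept if all estimates are at most $v+(C+1)\alpha$. A rejection implies $v<\mathrm{OPT}$, so the search ends with excess risk $O(\alpha)$.

Our solvers choose what to read from privately released values only. They can therefore stop at a preset budget without affecting privacy, and it is enough to bound their cost w.h.p. when $v\ge\mathrm{OPT}$.

### 3.3 Reusing Records

Fix a size $N$. For $m\in\mathbb R_+^k$ with $\|m\|_1\le1$, let $\hat F_i$ be the empirical risk on the first $\lceil Nm_i\rceil$ records of the *selection substream* of group $i$. One record changes $m_i\hat F_i(h)$ by at most $1/N$. A sequence $m^1,m^2,\dots$ reads at most $k+N\sum_i\max_tm_i^t$ records.

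**Lemma 1.** *If $C(d+k)\Lambda/\eta^2\le N\le e^\Lambda$, then w.h.p. $\sum_im_i|\hat F_i(h)-F_i(h)|\le\eta$ for all $h$ and $m$.*

Let $\mathrm{Select}_\eta(m)$ draw $h$ with probability proportional to $\exp\big(-\frac{d+\Lambda}{\eta}\sum_im_i\hat F_i(h)\big)$. By composition, $T$ calls are $(\varepsilon,\delta)$-DP for a suitable
$$N=\tilde O\Big(\frac{d+k}{\eta^2}+\frac{d\sqrt T}{\eta\varepsilon}\Big).\tag2$$
Each call is w.h.p. within $\eta$ of the best empirical score. If $v\ge\mathrm{OPT}_{\rm mix}$, Lemma 1 then gives
$$\textstyle\sum_im_i(F_i(h)-v)\le3\eta.\tag3$$

A *reporter of precision $\rho$* holds its own sample of $C\Lambda(1/\rho^2+1/(\rho\varepsilon))$ records from one group. It answers each of $T$ hypotheses with its empirical risk plus independent $\mathcal N(0,T\rho^2)$ noise.

**Lemma 2.** *A reporter is $(\varepsilon,\delta)$-DP. If the queries depend on its sample only through its earlier answers, then w.h.p. all $T$ empirical risks are within $\rho$ of the true risks.*

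Both lemmas are proved in Appendix D.

## 4 Private Learning with On-Demand Sampling

### 4.1 Competing with the Best Hypothesis

If $v\ge\mathrm{OPT}_{\rm det}$, some $h^\star$ has zero *tail loss* $\Psi(h)=\sum_im_i(F_i(h)-v)_+$ for every $m$. Selecting by this loss lets us use group weights that only increase.

**Algorithm 1 (tail boosting).** The input is $v$ and a width $\gamma\in[\alpha,1]$. Set $\Gamma=\Lambda\gamma$, $T=\lceil\Gamma\ln k/\alpha\rceil$ and $u=(1,\dots,1)$. For $t=1,\dots,T$:

1. Obtain $h_t$ from Algorithm 2 with weights $m=u/\|u\|_1$.
2. For each $i$, compute an estimate $r_i$ of $(F_i(h_t)-v)_+$ to within $\alpha$, using fresh records and Laplace noise. Clip it to $[0,\Gamma]$.
3. Set $u_i\leftarrow u_i(1+r_i/\Gamma)$.

Return the uniform mixture of $h_1,\dots,h_T$.

Algorithm 2 must return a hypothesis with tail loss $O(\alpha)$ and all risks at most $v+\Gamma$. We enforce the second condition with hard cutoffs. These are private when little probability lies near them, so we raise each cutoff until that is the case.

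Set $D=d+k\Lambda$ and
$$\omega=\frac\alpha{20k},\qquad\varepsilon_0=\frac\varepsilon{\Lambda\sqrt T},\qquad\varepsilon_1=\frac{\varepsilon_0}{\sqrt k},\qquad n_*=\frac{\Lambda^2}{\varepsilon_1\omega},\qquad N=n_*+\frac D{\alpha\varepsilon_0}+\frac{C(d+k)\Lambda}{\alpha^2}.$$
Let $\hat\Psi(h)=\sum_im_i(\hat F_i(h)-v)_+$. Each group has a level $\ell_i$, which determines
$$g_i=2^{\ell_i}D/k,\qquad\tau_i=v+\gamma+4\gamma\ell_i,\qquad K_i(x)=e^{-4g_i(x-\tau_i)_+/\gamma}\,\mathbf 1\{x\le\tau_i+\gamma\}.$$
Let $\tilde F_i$ be the empirical risk on the first $n_i=n_*+(d+\Lambda)/\gamma^2+4g_i/(\gamma\varepsilon_0)$ records of a separate *guard substream*. For a shift $s\in\mathbb R$, put
$$Z(s)=\sum_{h\in H}e^{-D(\hat\Psi(h)-s)/\alpha}\prod_iK_i\big(\tilde F_i(h)-s\big).\tag4$$
Define $Z_i(s)$ in the same way, with $K_i(x)$ replaced by $\mathbf 1\{x\le\tau_i+2\gamma\}$. These functions are nondecreasing and right-continuous. For a number $y$, let
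$$Q_0=\min\{s:Z(s)\ge e^y\},\qquad Q_i=\min\{s:Z_i(s)\ge e^{y+g_i}\}.$$
Replacing a record can be compensated by increasing $s$ by $1/n_*$. Hence all the $Q_i$, including $Q_0$, have sensitivity $1/n_*$.

**Algorithm 2 (guarded selection).** Start with all $\ell_i=0$, $y=-D$ and $s=2\omega$. Repeat:

1. Select an approximate minimizer $i\in[k]$ of $Q_i$ by the exponential mechanism. Release Laplace estimates $\tilde Q_i$ and $\tilde Q_0$. Each of the three releases is $\varepsilon_1$-DP.
2. If $\tilde Q_0>s-\omega$, abort.
3. If $\tilde Q_i>s+2\omega$, return $h$ drawn proportionally to the terms of (4).
4. Otherwise set $y\leftarrow y+g_i$, then $\ell_i\leftarrow\ell_i+1$ and $s\leftarrow s+5\omega$. Abort if $y>2D$.

When $\gamma=1$, we set $K_i\equiv1$, read no guard records, and draw $h$ immediately.

### 4.2 Competing with the Best Mixture

Now every single hypothesis may have large tail loss. We use Algorithm 3 when $k\le\alpha^{-2}$ and Algorithm 4 otherwise.

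**Few groups.** Set
$$T=k\Lambda,\quad L=\lceil\log_2T\rceil,\quad\beta=\alpha T/\Lambda^3,\quad W=T\Lambda^2,\quad\eta=\beta/(6W).$$
A *layer* is a pair $j=(i,\ell)\in J=[k]\times\{0,\dots,L\}$. It has a reporter for group $i$ of precision $2^{-\ell/2}\beta/(\Lambda T)$. Let $a_{j,s}$ be $(\text{its answer on }h_s-v)/\beta$, and let $a_s=(a_{j,s})_{j\in J}$.

Each group has a level $\ell_i$, initially zero. Layer $(i,\ell)$ is *open* if $\ell\le\ell_i$ and *closed* otherwise. Its reporter is created only once $\ell\le\ell_i+1$, and then answers all past and future hypotheses.

Define the smoothed hinge $\varphi(u)=\max_{0\le w\le1}\{w(1-u)-w^2/2\}$. For $x\in\mathbb R^J$, let $\|x\|^2=\sum2^{-\ell}x_{i\ell}^2$ and $(Sx)_i=\sum_\ell x_{i\ell}$. After $t$ selections, the potential is
$$V_t(x)=\frac{\|x\|^2}2+\Lambda\sum_{i,\ell}\ell\,x_{i\ell}+\sum_{s\le t}\varphi\big(\langle x-\bar x^{s-1},a_s\rangle\big),$$
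with centers $\bar x^s$ defined recursively below. Its dual weights are $w_s(x)=-\varphi'(\langle x-\bar x^{s-1},a_s\rangle)\in[0,1]$.

For $\lambda\in\mathbb R_+^k$, let $x_t(\lambda)$ minimize $V_t$ over all $x\ge0$ that are supported on open layers and satisfy $Sx=\lambda$. Draw $\lambda$ with density proportional to $e^{-V_t(x_t(\lambda))}$, and set
$$X_t=x_t(\lambda),\qquad\bar x^t=\mathbb EX_t,\qquad m^t=S\bar x^t,\qquad\bar w^t_s=\mathbb Ew_s(X_t)\quad(s\le t).$$
These expectations are over $\lambda$ only. For a closed layer $(i,\ell')$, the incentive to open it is
$$R_{i\ell'}(x)=2^{-\ell_i}x_{i\ell_i}+\sum_{s\le t}w_s(x)\,(a_{(i,\ell'),s}-a_{(i,\ell_i),s}).$$
The first term detects a heavily weighted group. The second detects overfitting to the noise of its top open layer.

**Algorithm 3 (layered cutting planes).** For $t=0,\dots,T-1$:

1. Set $h_{t+1}=\mathrm{Select}_\eta\big(m^t/\max\{W,\|m^t\|_1\}\big)$.
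2. Increment $\ell_i$ for every $i$ with $\mathbb ER_{i,\ell_i+1}(X_t)>\Lambda/4$ and $\ell_i<L-1$.

Return the mixture of $h_1,\dots,h_T$ with weights proportional to $\bar w^T$.

**Many groups.** Set $\eta=\alpha/\Lambda^2$, $T=\lceil\eta^{-2}\rceil$ and $\Theta=64\sqrt{\Lambda T}$. Give each group one reporter of precision $\eta$.

**Algorithm 4 (doubling weights).** Start with all $\ell_i=s_i=0$. For $t=1,\dots,T$:

1. Set $m_i^t=2^{\ell_i}(s_i)_+/\Theta$ and $h_t=\mathrm{Select}_\eta\big(m^t/\max\{4k,\|m^t\|_1\}\big)$.
2. Let $r_{i,t}$ be the answer of reporter $i$ on $h_t$, minus $v$. Add it to $s_i$.
3. If $s_i\ge\Theta$, increment $\ell_i$ and reset $s_i$ to zero.

Return the uniform mixture of $h_1,\dots,h_T$.

## 5 Theoretical Analysis

### 5.1 The Best Hypothesis

**Theorem 3.** *With $B$ as in (1),*
$$c\Big(\frac{d+k}{\alpha^2}+\frac{k+d\sqrt B}{\alpha\varepsilon}\Big)\le n_{\rm det}\le\tilde O\Big((d+k^{5/2})\Big(\frac1{\alpha^2}+\frac{\sqrt B}{\alpha\varepsilon}\Big)\Big).$$

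*Proof Sketch.* With $\gamma=B\alpha$, Algorithm 1 makes $\tilde O(B)$ selections, which cost $\tilde O(d\sqrt B/(\alpha\varepsilon))$ records. Accurate cutoffs cost $\tilde O(kd/(B\alpha)^2)$ records. Each enlargement of a guard sample is charged to an increase of $\ln Z$, whose range is $O(D)$.

For the lower bound, all hypotheses outside a hidden set are $B\alpha$-suboptimal on one group. The learner must either detect that set or spread its output over $B$ blocks of hypotheses. The details are in Appendices A and C. ∎

### 5.2 The Best Mixture

**Theorem 4.** *For all $d$ and $k$,*
$$n_{\rm mix}=\tilde\Theta\Big(\frac{d+k}{\alpha^2}+\frac{k+d\min\{\sqrt k,1/\alpha\}}{\alpha\varepsilon}\Big).$$
*The lower bound holds with an absolute constant.*

*Proof Sketch.* We compare Algorithm 3 with an ideal process in which all layers are open. The test in Step 2 keeps their normalizing constants within a factor of two. The ideal potential only increases, which implies that $(\bar x^t,\bar w^t)$ moves by $O(\sqrt r)$ in any $r$ rounds. A maximal inequality then bounds the cost of all opened layers.

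Each cut shrinks the ideal normalizing constant by a constant factor. After $T$ rounds this forces $\|\bar w^T\|_1\ge cT$, and first-order conditions bound every group risk. The details, including the analysis of Algorithm 4, are in Appendices B and C. ∎

**Remark (About the Rates).** For one distribution, privacy is free once $\varepsilon\gtrsim\alpha$. For large classes, and up to logarithms, this threshold becomes $\min\{\alpha k^{1/4},\sqrt\alpha\}$ against the best hypothesis. It becomes $\min\{\alpha\sqrt k,1\}$ against the best mixture.

## 6 Discussion

**Visibility of the sampling pattern.** Our algorithms remain private if the number of records requested from each group is published. The lower bounds assume only that the final mixture is private.

**Limitations.** Theorem 3 leaves a gap when $d<k^{5/2}$, where Theorem 4 provides a second upper bound. The lower bounds concern mixtures over $H$, and do not cover other predictors such as majority votes. We have not addressed running time or pure differential privacy.

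## 7 Conclusion

We determined the sample complexity of private multi-distribution learning up to logarithms: for all class sizes against the best mixture, and for $d\ge k^{5/2}$ against the best hypothesis. In both cases the privacy cost of the class is multiplied by the square root of the number of hypotheses that the learner has to publish.

## Appendix

### A Upper Bound in Theorem 3

Call a release in Step 1 of Algorithm 2 *accurate* if its error is at most $\omega$. For the selected index, the error is $Q_i-\min_{j\in[k]}Q_j$. By the choice of $n_*$, all releases are accurate w.h.p. on every input. Each execution of Step 4 increases $y$ by at least $D/k$, so a call has at most $3k+1$ iterations. In particular, $s+3\omega\le\alpha$ whenever Step 1 is executed.

**Privacy.** Suppose the releases are accurate and Step 3 draws a hypothesis. Then $Q_0\le s$, and $Q_i>s$ for all $i\in[k]$. Hence
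$$Z_i(s)\le e^{g_i}Z(s)\quad\text{for all }i.\tag5$$

Replacing a selection record changes each term of (4) by a factor of at most $e^{\varepsilon_0}$.

Now replace a guard record of group $i$, so that $\tilde F_i$ moves by at most $1/n_i\le\gamma\varepsilon_0/(4g_i)$. Let $H_0=\{h:\tilde F_i(h)-s\le\tau_i+\gamma/2\}$, computed on the original input. The terms in $H_0$ change by a factor of at most $e^{\varepsilon_0}$. On either input, the terms outside $H_0$ sum to at most
$$e^{1-2g_i}Z_i(s)\le e^{1-\Lambda}Z(s),$$
by (5) and $g_i\ge\Lambda$. In both cases, the two laws of $h$ are $(2\varepsilon_0,Ce^{-\Lambda})$-indistinguishable.

Fix an input and a neighbor. On histories containing a release that is inaccurate for the first input, replace its mechanism by that of the neighbor. This changes its output law by at most the probability of such a history, which is below $\delta/2$. The modified mechanism composes $O(kT)$ steps with parameter $\varepsilon_1$ and $T$ steps with parameters $(2\varepsilon_0,Ce^{-\Lambda})$. Composition gives $(\varepsilon,\delta)$-DP. The fresh records of Algorithm 1 are each used in one Laplace release.

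**Accuracy of one call.** Let $h^\star$ have all risks at most $v$. By Lemma 1 and Hoeffding's inequality, w.h.p. $|\hat\Psi-\Psi|\le\alpha$ and $|\tilde F_i-F_i|\le\gamma$ for all hypotheses, groups and levels. The term of $h^\star$ gives $Z(0)\ge e^{-D}$, so Step 2 does not abort initially.

Consider an execution of Step 4, with all values taken before the update. Then $Q_i\le s+3\omega$, so
$$e^{y+g_i}\le Z_i(s+3\omega)\le2^de^D\le e^{2D}.$$
Thus Step 4 does not abort. The update changes $\tilde F_i$ by at most $2\gamma$ and raises $\tau_i$ by $4\gamma$. The new $Z$ therefore dominates the old $Z_i$. So the new $Q_0$ is at most $s+3\omega$, and the next Step 2 does not abort either.

The total increase of $y$ equals $\sum_i(g_i-D/k)$ and is at most $3D$. Hence $\sum_ig_i\le4D$ and $2^{\ell_i}\le4k$. The returned hypothesis satisfies
$$F_i(h)\le\tau_i+2\gamma+s\le v+\Gamma\quad\text{for all }i.$$
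All factors $K_i$ equal one at $h^\star$, and $\hat\Psi(h^\star)\le\alpha$. So $\hat\Psi(h)>2\alpha$ has probability at most $2^de^{-D}$, and w.h.p. $\Psi(h)\le3\alpha$. Both conclusions also hold when $\gamma=1$.

**Accuracy of the mixture.** In each round, $\sum_im_ir_i\le4\alpha$. So $\|u\|_1$ grows by a factor of at most $1+4\alpha/\Gamma$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we get
$$\frac1{2\Gamma}\sum_tr_{i,t}\le\ln u_i\le\ln k+\frac{4\alpha T}\Gamma\le\frac{5\alpha T}\Gamma.$$
Every risk of the output is therefore at most $v+11\alpha$.

**Cost.** Since $m_i^{t+1}\le m_i^t(1+r_{i,t}/\Gamma)$, we have $\sum_i\max_tm_i^t\le1+4\alpha T/\Gamma=O(\Lambda)$. Selection thus reads $O(k+\Lambda N)$ records. The guards read
$$O\big(kn_*+k(d+\Lambda)/\gamma^2+TD/(\gamma\varepsilon_0)\big)$$
records. The estimates $r_i$ read $\tilde O(kT(1/\alpha^2+1/(\alpha\varepsilon)))$ records.

Take $\gamma=B'\alpha$ with $B'=\min\{B,\sqrt k\}$. Then $T=\tilde O(B')$, and the total is
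$$\tilde O\Big(\frac{d+k^{3/2}}{\alpha^2}+\frac{(d+k^{5/2})\sqrt{B'}}{\alpha\varepsilon}+\frac{kd}{(B'\alpha)^2}\Big).$$
If $B'=\sqrt k$, the last term is $d/\alpha^2$. If $B'=1/\alpha$, there are no guards and it is absent. Otherwise $B'=B\ge(k\varepsilon/\alpha)^{2/5}$, and it is at most $d\sqrt B/(\alpha\varepsilon)$. ∎

### B Upper Bound in Theorem 4

In Algorithms 3 and 4, each record is used either by one reporter or by the calls to Select. Both algorithms are therefore private. Assume $v\ge\mathrm{OPT}_{\rm mix}$ from now on. Sections B.1 to B.5 concern Algorithm 3.

#### B.1 Controlling the Noise

For the analysis, let every reporter answer every hypothesis as soon as it is selected. Write
$$a_{(i,\ell),s}=(F_i(h_s)-v)/\beta+\xi_{(i,\ell),s},\qquad G_{(i,\ell),s}=2^{\ell/2}\xi_{(i,\ell),s}.$$
By Lemma 2, w.h.p. $G$ is the sum of a matrix with entries bounded by $1/(\Lambda T)$ and a matrix with i.i.d. $\mathcal N(0,1/(\Lambda^2T))$ entries. Also $|J|\le T$. We claim that w.h.p., for all $t$,
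$$\|G\|_{\rm op}\le\frac5\Lambda,\qquad|\langle\bar x^t,\xi_{t+1}\rangle|\le\frac{3\|\bar x^t\|}{\sqrt{\Lambda T}},\tag6$$
$$\Big|\sum_{s\le t}\bar w_s^t\,\xi_{j,s}\Big|\le1\quad\text{for every layer $j$ closed at time $t$.}\tag7$$

The bounded matrix contributes at most $1/\Lambda$, $\|\bar x^t\|/(\Lambda\sqrt T)$ and $1/\Lambda$ to the three quantities. For the Gaussian matrix, the first bound is the standard norm estimate in Appendix D. The second holds because column $t+1$ is independent of $\bar x^t$.

For (7), fix $j=(i,\ell')$ and consider the modified run in which group $i$ is never promoted to level $\ell'$. This run never uses the answers of reporter $j$. It agrees with the true run while $j$ is closed. Its weights lie in $[0,1]^t$ and are independent of the Gaussian noise of reporter $j$. A Gaussian tail bound and a union bound give (7).

Fix an outcome satisfying (3), (6) and (7). In Sections B.2 to B.5, probabilities refer only to the variable $\lambda$.

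#### B.2 A Concentration Inequality

Define
$$\Phi_t(x)=\big((2^{-\ell/2}x_{i\ell})_{i,\ell},\ w_1(x),\dots,w_t(x),0,\dots,0\big)\in\mathbb R^J\times\mathbb R^T,\qquad\bar\Phi_t=\mathbb E\Phi_t(X_t).$$
The function $\varphi$ is convex with a 1-Lipschitz derivative, so
$$\varphi(u)+\varphi(u')-2\varphi\big(\tfrac{u+u'}2\big)\ge\tfrac14(\varphi'(u)-\varphi'(u'))^2.$$
Consequently,
$$V_t(x)+V_t(y)-2V_t\big(\tfrac{x+y}2\big)\ge\tfrac14|\Phi_t(x)-\Phi_t(y)|^2.\tag8$$

Given a potential $V$ and a set of allowed layers, let $U(\lambda)$ be the minimum of $V$ over allowed $x\ge0$ with $Sx=\lambda$. The function $U$ is convex. Its *normalizer* is $\int_{\mathbb R_+^k}e^{-U}$. Its *random point* is the minimizer at a $\lambda$ drawn with density proportional to $e^{-U}$.

Let $Z_t$ be the normalizer of $V_t$ on the layers open at time $t$, and let $Z_t^*$ be its normalizer on all layers. Then $Z_t\le Z_t^*$, and $Z^*_{t+1}\le Z_t^*$ because $\varphi\ge0$.

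**Lemma 5.** *Let $V$ be $V_t$ plus a linear function, with normalizer $Z$ on some set of layers. Take two potentials on subsets of these layers, each at least $V$ on its domain. Let $Z',Z''$ be their normalizers and $X',X''$ their random points. If $\Phi_t(A')$ and $\Phi_t(A'')$ are at distance at least $r$, then*
$$\mathbb P(X'\in A')\,\mathbb P(X''\in A'')\le\frac{Z^2}{Z'Z''}e^{-r^2/4}.$$

*Proof.* Suppose the minimizers at $\lambda'$ and $\lambda''$ lie in $A'$ and $A''$. By (8),
$$U\big(\tfrac{\lambda'+\lambda''}2\big)\le\tfrac12\big(U'(\lambda')+U''(\lambda'')\big)-r^2/8.$$
Apply the Prékopa–Leindler inequality to $e^{-U-r^2/8}$ and the restrictions of $e^{-U'}$ and $e^{-U''}$ to such points. ∎

Let $Y=\langle e,\Phi_t(X_t)\rangle$ with $|e|\le1$. Apply the lemma with $X'=X''=X_t$. It shows that $Y$ deviates from its median by $r$ or more with probability at most $4e^{-r^2/4}$. The mean and median thus differ by at most $4\sqrt\pi<8$, and
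$$\mathbb P(|Y-\mathbb EY|\ge r+8)\le4e^{-r^2/4}.\tag9$$

For $t<t'$, apply the lemma to $X_t$ and $X_{t'}$, with $V_t$ on all layers as the reference. This bounds the difference between the medians of $\langle e,\Phi_t(X_t)\rangle$ and $\langle e,\Phi_t(X_{t'})\rangle$. Each of these medians is within 8 of its mean, since $\Phi_t$ is a projection of $\Phi_{t'}$. Also $|\Phi_{t'}-\Phi_t|\le\sqrt{t'-t}$ pointwise. Therefore
$$|\bar\Phi_t-\bar\Phi_{t'}|\le16+\sqrt{t'-t}+2\sqrt{\ln\frac{4(Z_t^*)^2}{Z_tZ_{t'}}}.\tag{10}$$

#### B.3 Closed Layers and Progress

Call time $t$ *safe* if $\mathbb ER_j(X_t)\le\Lambda/3$ for every closed layer $j$. By (6), each $R_j$ is a linear functional of $\Phi_t$ with norm at most 2.

**Lemma 6.** *If $t$ is safe, then $Z_t^*\le2Z_t$. Moreover, with probability at least $0.99$, the point $X_t$ minimizes $V_t$ over all $x\in\mathbb R_+^J$ with $Sx=SX_t$.*

*Proof.* Let $A'$ be the set where all $R_j\le\Lambda/2$, and let $A''$ be the set where some $R_j\ge\Lambda$. By (9), $\mathbb P(X_t\in A')\ge0.99$. For a closed layer $(i,\ell')$,
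$$\partial_{i\ell'}V_t-\partial_{i\ell_i}V_t=\Lambda(\ell'-\ell_i)+2^{-\ell'}x_{i\ell'}-R_{i\ell'}(x).\tag{11}$$
This is positive on $A'$. So the optimality conditions of $X_t$ extend to the closed layers there, which proves the second claim.

For $z\ge0$, add $z\sum_{j\text{ closed}}x_j$ to $V_t$ and allow all layers. Let $Z^z$ and $X^z$ be the resulting normalizer and random point. By (11), $X^z$ can use a closed layer only if $X^z\in A''$. Hence
$$Z^z\le Z_t+Z^z\,\mathbb P(X^z\in A'').$$
The images of $A'$ and $A''$ are at distance at least $\Lambda/4$. Lemma 5, with the penalized potential as the reference, gives $\mathbb P(X^z\in A'')\le2(Z^z/Z_t)e^{-\Lambda^2/64}$.

The ratio $\varrho(z)=Z^z/Z_t$ therefore satisfies $\varrho\le1+2e^{-\Lambda^2/64}\varrho^2$, so it never equals 2. By dominated convergence, it is continuous and tends to 1 as $z\to\infty$. Thus $\varrho(0)<2$. ∎

**Lemma 7.** *If $t<T$ is safe, then $Z_{t+1}\ge Z_t/(3e)$ and $Z_{t+1}^*\le e^{-1/60}Z_t^*$.*

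*Proof.* Let $a^\circ_i=(F_i(h_{t+1})-v)/\beta$. The argument of the new hinge is
$$u(x)=\langle Sx-m^t,a^\circ\rangle+\langle x-\bar x^t,\xi_{t+1}\rangle.$$
The variable $SX_t$ is log-concave with mean $m^t$. By Grünbaum's inequality, at $x=X_t$ the first term is nonnegative with probability at least $1/e$, and likewise nonpositive. By (6) and (9), the second term is at most $1/4$ in absolute value with probability at least $0.99$.

So with probability at least $1/3$ we have $u(X_t)\ge-1/4$, and hence $\varphi(u(X_t))\le1$. Open layers stay open, so the first bound follows.

Similarly, with probability at least $1/3$, we have $u(X_t)\le1/4$ and $X_t$ is optimal over all layers. On this event, every $y\ge0$ with $Sy=SX_t$ satisfies, by strong convexity and monotonicity of $\varphi$,
$$V_{t+1}(y)\ge V_t(X_t)+\tfrac12\|y-X_t\|^2+\varphi\big(\tfrac14+\tfrac5\Lambda\|y-X_t\|\big)\ge V_t(X_t)+\tfrac18.$$
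The last step uses the quadratic term if $\|y-X_t\|\ge1/2$, and $\varphi(1/2)=1/8$ otherwise. Thus $Z_{t+1}^*\le Z_t^*-(1-e^{-1/8})Z_t/3$. Lemma 6 finishes the proof. ∎

**Lemma 8.** *Every time $t\le T$ is safe, and $|\bar\Phi_s-\bar\Phi_{s'}|\le C\sqrt{s'-s}$ for all $s<s'\le T$.*

*Proof.* At time 0 the open coordinates are half-normal. So time 0 is safe and $|\bar\Phi_0|\le\sqrt k$.

Suppose times $0,\dots,t$ are safe. For $s<s'\le t+1$, Lemmas 6 and 7 give $(Z_s^*)^2/(Z_sZ_{s'})\le4(3e)^{s'-s}$. Then (10) gives the increment bound up to time $t+1$. In particular, $|\bar\Phi_t|\le C\sqrt T$.

Let $M:\mathbb R^J\times\mathbb R^T\to\mathbb R^J$ be the map $M(y,w)=y-Gw$, which has norm at most 2. Suppose a group at level $\ell$ has $\mathbb ER_{i,\ell+1}(X_t)>\Lambda/4$. By (7), $\Lambda/4<1+2^{-\ell/2}(M\bar\Phi_t)_{i\ell}$, so
$$2^\ell\le64\,(M\bar\Phi_t)_{i\ell}^2/\Lambda^2.\tag{12}$$
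This is at most $CT/\Lambda^2\le T/4$. Hence $\ell<L-1$, and the group is promoted.

Consider now a functional $R_j$ of time $t+1$, evaluated at $\bar\Phi_t$. If its group was not promoted, the value is at most $\Lambda/4+2$ by (7). If its group was promoted, both layers involved were closed at time $t$, and the value is at most 2. Passing from $\bar\Phi_t$ to $\bar\Phi_{t+1}$ adds at most $2C$. So time $t+1$ is safe. ∎

#### B.4 Cost

Every interval $(0,t]$ is a union of dyadic intervals, at most one from each of $L+1$ scales. On each scale, the squared increments of $\bar\Phi$ sum to at most $CT$ by Lemma 8. Applying Cauchy–Schwarz in each coordinate, as in the Rademacher–Menshov inequality, gives
$$\sum_j\max_t(\bar\Phi_t)_j^2\le CTL^2,\qquad\sum_j\max_t(M\bar\Phi_t)_j^2\le CTL^2.$$

Apply (12) to the last promotion of each group. The final levels then satisfy $\sum_i2^{\ell_i}\le CT$. A reporter at level $\ell$ holds $2^\ell\cdot\tilde O(1/\alpha^2+1/(\alpha\varepsilon))$ records. So all created reporters together hold $\tilde O(k/\alpha^2+k/(\alpha\varepsilon))$ records.

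Cauchy–Schwarz over the layers that are ever open gives
$$\sum_i\max_tm_i^t\le\Big(2\sum_i2^{\ell_i}\Big)^{1/2}(CTL^2)^{1/2}\le W.$$
Thus Select is always called on $m^t/W$, and it reads at most $k+N$ records. Since $\eta=\alpha/(6\Lambda^5)$ and $T=k\Lambda$, (2) gives $N=\tilde O((d+k)/\alpha^2+d\sqrt k/(\alpha\varepsilon))$.

#### B.5 Accuracy

Write $V,U,X,\bar w$ for the objects at time $T$. For an open layer $j=(i,\ell)$ and $0<r<1$, we have
$$\int e^{-U(\lambda+re_i)}d\lambda\le Z_T,\qquad\int e^{-U(r\lambda)}d\lambda=r^{-k}Z_T.$$
Also $U(SX+re_i)\le V(X+re_j)$ and $U(rSX)\le V(rX)$. Jensen's inequality gives
$$\mathbb E[V(X+re_j)-V(X)]\ge0,\qquad\mathbb E[V(X)-V(rX)]\le k\ln(1/r).$$
The gradient of $V$ is Lipschitz, so we may let $r\to0$ in the first bound and $r\to1$ in the second. We obtain
$$\mathbb E\,\partial_jV(X)\ge0,\qquad\mathbb E\langle\nabla V(X),X\rangle\le k.\tag{13}$$

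Use the first inequality with $j=(i,\ell_i)$, together with safety and (7) for layer $(i,\ell_i+1)$. This gives
$$\sum_s\bar w_s\frac{F_i(h_s)-v}\beta\le\Lambda\ell_i+\mathbb ER_{i,\ell_i+1}(X)+1\le\Lambda^2.\tag{14}$$

It remains to bound $\|\bar w\|_1$ from below. By (3) and (6),
$$\langle\bar x^{s-1},a_s\rangle\le3\eta W/\beta+C/\sqrt\Lambda\le1.$$
The identity $\varphi(u)+wu=w-w^2/2$ holds for $w=-\varphi'(u)$. Hence $V(x)-\langle\nabla V(x),x\rangle\le2\sum_sw_s(x)$. Let $V^\circ$ be the minimum of $V$ on the open layers. By (13),
$$2\|\bar w\|_1\ge V^\circ-k.$$

Lemmas 6 and 7 give $Z_T\le2e^{-T/60}(\pi/2)^{k/2}\le e^{k-T/60}$. For a lower bound on $Z_T$, note that all $|a_{j,s}|\le1+1/\beta$, and put $r=1/(Tk(1+1/\beta))$. Add any vector in $[0,r]^k$ to the level-zero coordinates of the minimizer of $V$. The quadratic term grows by at most $V^\circ+1$, and the hinges grow by at most 1 in total. So $Z_T\ge r^ke^{-2V^\circ-2}$.

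Comparing the two bounds on $Z_T$ gives
$$2V^\circ\ge T/60-k-k\ln(1/r)-2.$$
For large $C_0$, it follows that $\|\bar w\|_1\ge T/400$. By (14), every risk of the output is at most $v+400\beta\Lambda^2/T\le v+\alpha$.

#### B.6 Many Groups

Let $\zeta_{i,t}$ be the Gaussian noise in $r_{i,t}$. Its variance is at most 2. So w.h.p. $|r_{i,t}|\le3\sqrt\Lambda$ and $|\sum_t\zeta_{i,t}|\le2\sqrt{\Lambda T}$ for all $i$ and $t$.

We show by induction that $\Omega=\sum_i2^{\ell_i}$ never exceeds $4k$. Suppose this holds before each of the rounds $1,\dots,t$, so that $\|m^s\|_1\le4k$ for $s\le t$. By (3), Lemma 2 and the Gaussian tail bound for the martingale $\sum_s\langle m^s,\zeta_s\rangle$, stopped when $\Omega>4k$, w.h.p.
$$\sum_{s\le t}\langle m^s,r_s\rangle\le16k\eta T+8k\sqrt{\Lambda T}\le k\Theta/2.$$

On the other hand, $(x+r)_+^2\le x_+^2+2x_+r+r^2$. Sum this inequality between resets. Each completed level $\ell$ contributes at least $2^\ell\Theta/2$, apart from the $r^2$ terms. With $\ell_i$ taken after round $t$,
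$$\sum_{s\le t}m_i^sr_{i,s}\ge(2^{\ell_i}-1)\frac\Theta2-2^{\ell_i}\frac{9\Lambda T}{2\Theta}\ge2^{\ell_i}\frac\Theta4-\frac\Theta2.$$
Summing over $i$ gives $\Omega\le4k$ after round $t$.

Each group therefore has at most $\log_2(4k)$ resets, and $\sum_tr_{i,t}\le2\Theta\log_2(8k)$. Every risk of the output is at most $v+C\eta\sqrt\Lambda\log_2(8k)\le v+\alpha$.

Finally, $\sum_i\max_tm_i^t\le4k$. By (2) and the reporter sizes, the cost is $\tilde O((d+k)/\alpha^2+(k+d/\alpha)/(\alpha\varepsilon))$. ∎

### C Lower Bounds

#### C.1 The Basic Terms

Taking all groups equal gives $n_{\rm det}\ge cd/\alpha^2$ by the classical agnostic lower bound. To apply that bound, draw a hypothesis from $\mu$ and use Markov's inequality.

For the terms in $k$, let $H=\{h_0,h_1\}$ with independent Bernoulli losses. In the null instance, group 1 has risks $(\frac12+4\alpha,\frac12)$ and every other group has risks $(\frac12,\frac12)$. Success requires the event $E=\{\mu(h_1)\ge3/4\}$. Some group $i\ne1$ is read more than $n'=\lfloor10n/(k-1)\rfloor$ times with probability at most $0.1$.

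In the alternative instance, give this group the risks $(\frac12,\frac12+16\alpha)$. Success now requires $\mu(h_1)\le5/16$, so $\mathbb P(E)\le0.01$. If the first $n'$ records of group $i$ are replaced by null records, then $\mathbb P(E)\ge0.89$.

Pinsker's inequality gives $n'\ge c/\alpha^2$. The two inputs can also be coupled to differ in at most $r=160\alpha n'$ records with probability $0.9$. Group privacy yields $0.79\le e^{\varepsilon r}(0.01+r\delta)$, so $r\ge c/\varepsilon$. Hence $n_{\rm det}\ge ck(1/\alpha^2+1/(\alpha\varepsilon))$.

These terms already dominate the remaining ones in two cases. If $B>\sqrt k$, then $B^{5/2}\le k\varepsilon/\alpha$ gives $d\sqrt B/(\alpha\varepsilon)\le d/\alpha^2$. If $d\le C\ln(2k)$, then $d\sqrt k=O(k)$. Below we may therefore assume $d\ge C\ln(2k)$ and, for Theorem 3, $B\le\sqrt k$.

#### C.2 Spread Mixtures Can Be Traced

Suppose each hypothesis carries a block $b\in[s]$ and a sign vector $\sigma\in\{\pm1\}^r$, with $r\ge40$. Draw $\theta$ uniformly from $[-1,1]^{r\times s}$, and put $\mathrm{corr}(h)=\frac1r\sum_j\sigma_j\theta_{jb}$. For a mixture $\mu$, let $\mathrm{corr}(\mu)$ be its average correlation and let $p$ be its marginal on blocks.

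Define a *traced group* as follows. With probability $\nu=16\alpha$, a record is a pair $(j,z)$. Here $j$ is uniform in $[r]$, and $z\in\{\pm1\}^s$ has independent coordinates with means $\theta_{jb}$. The loss on such a record is $(1-\sigma_jz_b)/2$. Otherwise, all hypotheses incur a common Bernoulli loss with mean $\frac12+\frac\nu{8(1-\nu)}$.

The risk on this group is $\frac12+\frac\nu2(\frac14-\mathrm{corr})$. It is at most $\frac12+\alpha$ exactly when $\mathrm{corr}\ge1/8$. By Hoeffding's inequality, the best signs in a fixed block have correlation at least $1/4$ with probability $0.99$. The same holds for the average over all blocks.

**Lemma 9.** *Let $0<Q\le\alpha^{-2}$. Suppose an $(\varepsilon,\delta)$-DP algorithm receives $n$ records of the traced group. If its output satisfies $\mathrm{corr}(\mu)\ge1/8$ and $|p|^2\le1/Q$ with probability at least $0.9$, then $n\ge cr\sqrt Q/(\alpha\varepsilon)$.*

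*Proof.* Let $A_{jb}=\mathbb E_{h\sim\mu}[\sigma_j\mathbf 1\{h\text{ is in block }b\}]$ if $|p|^2\le1/Q$, and let $A=0$ otherwise. Every row of $A$ has $\ell_1$ norm at most 1 and Euclidean norm at most $Q^{-1/2}$. Also
$$\mathbb E\langle A,\theta\rangle\ge r(0.9/8-0.1)=r/80.$$

If record $u$ is $(j,z)$, define its score as $Y_u=\sum_bA_{jb}(z_b-\theta_{jb})$. Otherwise let $Y_u=0$. Differentiating the likelihood and integrating by parts gives
$$\sum_u\mathbb EY_u=\sum_{j,b}\mathbb E\Big[(1-\theta_{jb}^2)\frac{\partial}{\partial\theta_{jb}}\mathbb E[A_{jb}\mid\theta]\Big]=2\,\mathbb E\langle A,\theta\rangle\ge\frac r{40}.$$

Let $Y_u'$ be the score of the same record when $A$ is computed with that record replaced by an independent copy. Then $\mathbb EY_u'=0$ and $\mathbb E|Y_u'|\le\nu/\sqrt Q$. Both scores are bounded by 2. Condition on $\theta$ and the record, and apply privacy to the positive and negative parts of the score. We obtain
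$$\mathbb EY_u\le\sinh(\varepsilon)\,\nu/\sqrt Q+4\nu\delta\le6\nu\varepsilon/\sqrt Q,$$
where we used $\delta\le\alpha\varepsilon\le\varepsilon/\sqrt Q$. Summing over $u$ proves the lemma. ∎

The lemma also applies to a learner with access to other groups that are independent of $\theta$, since those groups can be simulated.

#### C.3 The Best Mixture

Let $s$ be the largest power of two with $s\le\min\{k/2,\alpha^{-2}\}$. Let $r=\lfloor d/2\rfloor$ and $H=[s]\times\{\pm1\}^r$.

Use one traced group. For each nonconstant row $\chi$ of the $s\times s$ Walsh–Hadamard matrix, add two groups with deterministic losses $(1\pm\chi_b)/2$. Give any remaining groups constant risk $1/2$.

With probability $0.99$, mixing the blocks uniformly with their best signs gives all risks at most $1/2$. Success then implies $\mathrm{corr}(\mu)\ge1/8$, and $|\langle\chi,p\rangle|\le2\alpha$ for every nonconstant row. By Parseval's identity,
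$$s|p|^2\le1+4\alpha^2s\le5.$$
Lemma 9 with $Q=s/5$ gives $n_{\rm mix}\ge cd\min\{\sqrt k,1/\alpha\}/(\alpha\varepsilon)$. This completes the proof of Theorem 4. ∎

#### C.4 The Best Hypothesis

With one block, the preceding instance gives $n_{\rm det}\ge cd/(\alpha\varepsilon)$. We may thus assume $B\ge11$, so that $k\ge121$ and $B^{5/2}\le k\varepsilon/\alpha$. Put
$$Q=B/4,\qquad\gamma=Q\alpha\le1/4,\qquad s=k-1,\qquad r=\lfloor d/4\rfloor.$$
A hypothesis is a triple $(b,\sigma,e)\in[s]\times\{\pm1\}^r\times[2^r]$.

Use one traced group and one group for each block $b$. A record of group $b$ contains an independent Bernoulli$(\frac12+\gamma)$ bit for each $e$. This bit is the loss of all hypotheses $(b,\cdot,e)$. One further fair bit is the loss of all hypotheses in other blocks. Call this the *null* instance.

In the *planted* instance, choose $(b^*,e^*)$ uniformly and lower the mean of that bit to $1/2$. With probability $0.99$, some hypothesis $(b^*,\sigma,e^*)$ has all risks at most $1/2$. So the event
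$$E=\{\mathrm{corr}(\mu)\ge1/8,\ \ p_b\le1/Q\text{ for all }b\ne b^*\}$$
has probability at least $0.98$ in the planted instance.

Let $n'=\lfloor r/(20\gamma^2)\rfloor$. Compare the law of $n'$ planted records of group $b^*$, averaged over $e^*$, with their null law. The $\chi^2$-divergence is at most
$$2^{-r}\Big(1+\frac{\gamma^2}{1/4-\gamma^2}\Big)^{n'}\le2^{-r}e^{0.3r}.$$
Their total variation distance is therefore below $0.01$.

Suppose $n\le sn'/100$. In the null instance, $b^*$ is independent of the run. So group $b^*$ is read more than $n'$ times with probability at most $0.01$. It follows that $E$ has null probability at least $0.96$.

If $E$ holds and $p_{b^*}>1/Q$, then the output determines $b^*$. This has null probability at most $1/s\le0.01$. With null probability at least $0.95$, we therefore have $\mathrm{corr}(\mu)\ge1/8$ and $|p|^2\le\max_bp_b\le1/Q$. Lemma 9 then applies.

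Whether or not $n\le sn'/100$, we conclude that
$$n_{\rm det}\ge c\min\Big\{\frac{kd}{(B\alpha)^2},\frac{d\sqrt B}{\alpha\varepsilon}\Big\}=c\,\frac{d\sqrt B}{\alpha\varepsilon}.$$
This completes the proof of Theorem 3. ∎

### D Useful Results

We use the following standard facts.

- **Basic mechanisms [12].** With sensitivity $\Delta$ and privacy $\varepsilon$, the Laplace mechanism has error at most $\Delta\Lambda/\varepsilon$. The exponential mechanism over $M$ candidates has error at most $2\Delta(\ln M+\Lambda)/\varepsilon$. Each bound fails with probability at most $e^{-\Lambda}$.
- **Composition [6, 17].** For $\varepsilon\le1$ and $\delta'\le1/2$, adaptive steps with parameters $(\varepsilon_t,\delta_t)$ are $(\varepsilon,\delta'+\sum_t\delta_t)$-DP if $\sum_t\varepsilon_t^2\le c\varepsilon^2/\ln(1/\delta')$. Gaussian noise of standard deviation at least $C\Delta\sqrt{T\ln(1/\delta')}/\varepsilon$ makes $T$ adaptive queries of sensitivity $\Delta$ jointly $(\varepsilon,\delta')$-DP.
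- **Prékopa–Leindler [25].** If nonnegative measurable functions satisfy $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $(\int h)^2\ge\int f\int g$.
- **Grünbaum's inequality [19].** Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$.
- **Gaussian matrices [9].** A standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+t$, except with probability $e^{-t^2/2}$.
- **Agnostic learning [1].** Learning a class of VC dimension $d$ to excess error $\alpha<1/64$, with failure probability below $1/64$, requires $cd/\alpha^2$ records.

*Proof of Lemma 1.* Let $n_i=\lceil Nm_i\rceil$, so that $\sum_in_i\le2N$. The quantity to be bounded is at most
$$\frac1N\max_{\sigma\in\{\pm1\}^k}\sum_i\sigma_i\sum_{u\le n_i}\big(f(h,z_{i,u})-F_i(h)\big).$$
For fixed $h$, $\sigma$ and $(n_i)$, Hoeffding's inequality bounds the probability of exceeding $\eta$ by $e^{-\eta^2N}$. Take a union bound over at most $2^{d+k}(N+2)^k$ choices. ∎

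*Proof of Lemma 2.* Privacy follows from Gaussian composition. Let $n$ be the reporter's sample size, and let $E$ be the event that some empirical risk deviates from the true risk by more than $\rho$.

Let $P$ be the law of the interaction when these deviations are clipped to $[-\rho,\rho]$ before answering. Clipping changes nothing until $E$ has occurred, so it preserves the probability of $E$. Let $P_0$ be the law when the answers are centered at the true risks.

Under $P_0$, the queries are independent of the sample, so $P_0(E)\le2Te^{-2n\rho^2}$. Each answer contributes a factor of at most $e^{1/T}$ to the second moment of $dP/dP_0$. By Cauchy–Schwarz,
$$P(E)\le\sqrt{e\,P_0(E)}\le e^{-\Lambda}.\qquad∎$$
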